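\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}
\usepackage{microtype}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\ee}{\mathbf 1}
\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\cG}{\mathcal G}
\newcommand{\MIN}{\mathsf{MIN}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\T}{^{\mathsf T}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}
\title{Minimum-coordinate elimination on a Gaussian simplex:\\
a linear exactness threshold for distant queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
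\maketitle
\begin{abstract}
A simple procedure for projecting a point $p$ onto a simplex projects
onto the affine hull, discards the vertex with the most negative weight,
and repeats. It can fail on a triangle, and recognizing the simplices on
which it never fails is coNP-complete. We find sharp thresholds for its
success when the $n$ vertices are independent standard Gaussian vectors
in $\RR^m$. Let $n/m\to\alpha\in(0,1)$, and let $p$ be deterministic with
$\|p\|=n^{\gamma+o(1)}$, $\gamma>0$. With high probability the procedure
returns the exact projection if $\gamma>\alpha$ and fails if
$\gamma<\alpha$; in the second case we determine the exponent of the
error. For an independent query distributed like a vertex, the threshold
is therefore $m=2n$. For all these $\alpha$ and $\gamma$, an unsafeguarded
variant that reinserts vertices, which can cycle in the worst case,
reaches the exact projection within $n+o(n)$ affine solves with high
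probability. We also locate two further thresholds in the same model:
$m=2n\log\log n$ for the query $p=0$, and $m=n^2/(2\pi)$ for correctness
on all queries simultaneously.
\end{abstract}

\section{Introduction}
Repeated removal of the most negative affine weight has been proposed as
a way of computing the nearest point of a convex hull of high-dimensional
data \cite{cevikalp}. Kosachev \cite{kosachev} analyzed this rule in the
worst case. He characterized the simplices on which it is right for every
query, proved that they are coNP-complete to recognize, and showed that
the obvious repair by reinsertion can cycle. These results leave open
whether the rule finds the projection of a typical point onto a typical
simplex. We answer that question for Gaussian vertices. For a query drawn
like the vertices, the rule becomes exact when the dimension passes twice
the number of vertices. At that point the Gram matrix is far from a
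multiple of the identity, and all but $n^{1/2+o(1)}$ of the $n$ vertices
have to be discarded without a single mistake.

\subsection{The random model and the two rules}
Let $P=\{1,\ldots,n\}$, and let $V\in\RR^{m\times n}$ have independent
$N(0,1)$ entries and columns $v_1,\ldots,v_n$. For a query $p\in\RR^m$
consider
\begin{equation}\label{eq:qp}
 \min_{x\in\Delta_P}F(x),\qquad F(x)=\frac{\|Vx-p\|^2}{2m},\qquad
 \Delta_P=\{x\ge0:\ee\T x=1\}.
\end{equation}
The Hessian is $B=V\T V/m$, and the minimizer is denoted by $x^*$. For
$J\subseteq P$, let $\Delta_J$ be the face of vectors supported on $J$.
The \emph{affine minimizer} on $J$ minimizes $F$ over the affine hull of
$\Delta_J$.

The rule $\MIN$ begins with $J=P$. While the affine minimizer on $J$ has a
negative coordinate, it removes from $J$ an index of a smallest
coordinate. We write $\hat x$ for the feasible point at which it stops.

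The \emph{return rule} of \cite[Appendix~B]{kosachev} removes a smallest
coordinate whenever that coordinate is nonpositive. When the affine
minimizer $x$ is positive on $J$, it examines the residuals
$\nabla F(x)\T(e_i-x)$ for $i\notin J$. If none is negative, it stops, and
then $x=x^*$. Otherwise it inserts an index with the most negative
residual and resumes. No ratio test is used.

\begin{definition}
A deletion of $i$ from $J$ is \emph{safe} if coordinate $i$ vanishes at the
minimizer of $F$ over $\Delta_J$. As in \cite{kosachev}, $B$ has
\emph{first-step safety} if the first deletion is safe for every query,
\emph{full-start correctness} if $\hat x=x^*$ for every query, and
\emph{hereditary correctness} if every face has full-start correctness.
All resolutions of ties are included.
\end{definition}

Limits are taken as $n\to\infty$, and \emph{w.h.p.}\ means with probability
tending to one.

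\subsection{Results and organization}
Our main setting is a deterministic query in the proportional regime:
\begin{equation}\label{eq:regime}
 n/m\to\alpha\in(0,1),\qquad R:=\|p\|=n^{\gamma+o(1)},\qquad
 0<\gamma<\infty.
\end{equation}

\begin{theorem}\label{th:main}
Assume \eqref{eq:regime}. If $\gamma>\alpha$, then $\hat x=x^*$ w.h.p.
If $\gamma<\alpha$, then w.h.p.\ $\hat x\ne x^*$, and more precisely
\[
 \frac{\|\hat x-x^*\|^2}{\|x^*\|^2}=n^{-\gamma(1-\alpha)/\alpha+o(1)}.
\]
\end{theorem}

Thus the critical distance is $\|p\|=n^{n/m}$. A standard Gaussian query
has $\gamma=1/2$, so conditioning on it gives the following case.

\begin{corollary}
Let $p\sim N(0,I_m)$ be independent of $V$, and let $m/n$ have a finite
limit. If the limit exceeds $2$, then $\hat x=x^*$ w.h.p. If it lies in
$(1,2)$, then $\hat x\ne x^*$ w.h.p.
\end{corollary}

Three further results are proved for the same Gaussian vertices.
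\begin{enumerate}
\item Under \eqref{eq:regime}, on either side of the threshold and at the
threshold itself, the return rule stops at $x^*$ within $n+o(n)$ affine
solves w.h.p.\ (Theorem~\ref{th:return}).
\item For the minimum-norm point, $p=0$, the exactness of $\MIN$ has a
sharp threshold at $m=2n\log\log n$ (Theorem~\ref{th:origin}).
\item First-step safety, full-start correctness and hereditary correctness
have the common sharp threshold $m=n^2/(2\pi)$
(Theorem~\ref{th:universal}). The worst-case criteria therefore demand a
dimension larger by a factor of order $n$ than a typical query does.
\end{enumerate}
Section~\ref{sec:protected} develops the conditioning argument.
Sections~\ref{sec:optimum}--\ref{sec:threshold} prove
Theorem~\ref{th:main}. Sections~\ref{sec:return}--\ref{sec:universal}
prove the three further results in the order listed.

\subsection{Relation to earlier analyses}
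For the identity Hessian, every deletion of a negative coordinate is safe;
this underlies Michelot's algorithm \cite{michelot}. The closest work for
other Hessians is \cite{kosachev}, from which we take the rules and the
three worst-case properties. Our proofs do not use its matrix criteria.

For exact active-set methods, exponential lower bounds were proved by
De Loera, Haddock and Rademacher \cite{dhr} and by Disser and Mosis
\cite{disser}. Rademacher and Shu \cite{rs} obtained polynomial smoothed
bounds for several Frank--Wolfe methods on a simplex by estimating a
condition number. Such bounds concern descent methods, and do not say
when an irreversible rule is exact.

Backward elimination is also used in subset selection. Couvreur and
Bresler \cite{cb} and Ament and Gomes \cite{ag} prove recovery when the
residual is small compared with a separation margin, such as the smallest
nonzero coefficient. In \eqref{eq:regime} the residual is almost all of
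$p$, and no margin is assumed.

Forward selection on Gaussian data has been analyzed by Tropp and Gilbert
\cite{tg} and by Fletcher and Rangan \cite{fr}. They show that orthogonal
matching pursuit makes $k$ correct choices when $m$ is a suitable multiple
of $k\log n$. The Gram matrix of the chosen vectors is then close to the
identity, which is not the case under \eqref{eq:regime}.

\subsection{Scope of the contribution and borrowed ingredients}
We borrow from \cite{tg,fr} the idea of following a modified run that
cannot make the mistake under study, and from \cite{fr} the idea of
replacing a union bound over time by a comparison with Brownian motion.
The algebra of Lemma~\ref{lem:decouple} is the partial regression identity
of Frisch and Waugh \cite{fw}. The arguments that omit one vertex from the
convex problem are of a standard kind. The dyadic estimate in
Lemma~\ref{lem:approx} is the classical one for triangular truncation
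\cite{kp}.

The central step is Proposition~\ref{prop:norm}. Under a suitable
conditioning, the difference of two affine weights is an exactly Gaussian
process, and survival of both vertices is a symmetric convex event for
that process. This prevents the adaptive deletions from increasing the
noise in the remaining weights.

\section{Protected runs and unsafe steps}\label{sec:protected}
Throughout, $\limsup n/m<1$, and $p$ is deterministic unless stated
otherwise. Constants $c,C>0$ may depend on the limits in the hypotheses.
Estimates with $O(\cdot)$ or $o(\cdot)$ for random quantities hold w.h.p.,
uniformly in their indices. Besides Gaussian concentration and the
Sudakov--Fernique comparison \cite{vershynin}, we use three facts.
\begin{enumerate}
\item[(G1)] For $k\le m$, the singular values of an $m\times k$ standard
Gaussian matrix are within $\sqrt k+z$ of $\sqrt m$, except with
probability at most $2e^{-z^2/2}$ \cite{ds}.
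\item[(G2)] The coefficient vector in the regression of a standard Gaussian
vector of $\RR^m$ on $k<m$ independent ones has the law of
$\zeta/\chi_{m-k+1}$, where $\zeta\sim N(0,I_k)$ is independent of the
denominator. The residual sum of squares is $\chi^2_{m-k}$
\cite{muirhead}.
\item[(G3)] For a centered Gaussian vector, a symmetric convex event $K$
and a linear form $d$, one has
$\Pr(K,\ |d|\le z)\ge\Pr(K)\Pr(|d|\le z)$ \cite{khatri,sidak}.
Hence $\EE[d^2;K]\le\Pr(K)\,\EE d^2$.
\end{enumerate}
Write $B_J$ for a principal block. By (G1) and a union bound, there is a
constant $\kappa\ge1$ such that w.h.p.
\begin{gather}
 \kappa^{-1}I\preceq B\preceq\kappa I,\label{eq:kappa}\\
 \|B_J-I\|\le C\sqrt{\min(|J|\log n,\,n)/m}\qquad\text{for every }J.
 \label{eq:rip}
\end{gather}
Put $\eps_n=C_0\sqrt{\log n/m}$, with $C_0$ a sufficiently large constant.

A \emph{contrast on} $S\subseteq P$ is a unit vector $a$ supported on $S$
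with $\ee\T a=0$. For a pair $S=\{i,j\}$ we always take
$a=(e_i-e_j)/\sqrt2$. Given a deterministic contrast, put
\[
 w=Va,\quad \hat w=w/\|w\|,\quad \Pi=I-\hat w\hat w\T,\quad
 \xi=(I-aa\T)V\T\hat w,\quad \bar x=x-(a\T x)a .
\]
Let $\cG$ be the $\sigma$-field generated by $w$ and $\Pi V$.

\begin{lemma}[Decoupling]\label{lem:decouple}
The vector $\xi$ is standard Gaussian in $a^\perp$ and independent of
$\cG$. If $x$ minimizes $F$ over a deterministic nonempty closed convex set
that is invariant under translation along $a$, then $\bar x$ is
$\cG$-measurable and
\begin{equation}\label{eq:decouple}
 \|w\|\,a\T x=\ip{\hat w}p-\ip\xi{\bar x}.
\end{equation}
\end{lemma}
\begin{proof}
The Gaussian matrix $V(I-aa\T)$ is independent of $w$. Given $w$, its
components along $\hat w$ and orthogonal to $\hat w$ are independent. They
are $\xi\T$ and $\Pi V$. Moreover,
\[
 \|Vx-p\|^2=\|\Pi(V\bar x-p)\|^2+
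 \bigl(\|w\|a\T x+\ip\xi{\bar x}-\ip{\hat w}p\bigr)^2 .
\]
Since $a\T x$ is unconstrained, the second term vanishes at the minimum,
and $\bar x$ minimizes the first.
\end{proof}

It is convenient to continue $\MIN$ after it stops, always deleting a
smallest coordinate whatever its sign. Let $J_t$ be the face after $t$
deletions and $y^t$ its affine minimizer. Ties have probability zero, by
\eqref{eq:decouple} for pairs. The \emph{$S$-protected run} instead deletes
a smallest coordinate outside $S$. Since $x$ and $\bar x$ agree outside
$S$, induction gives two facts used throughout.
\begin{quote}
The faces of the protected run and its projected points $\bar y^t$ are
$\cG$-measurable. On the event $S\subseteq J_t$, the protected and actual
runs agree up to time $t$.
\end{quote}

For a pair $S\subseteq J_t$, let $x^{t,S}$ be the minimizer on
$\Delta_{J_t}$ when the two sign constraints in $S$ are dropped.

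\begin{lemma}\label{lem:pairs}
W.h.p., for every $t$ and every pair $S\subseteq J_t$,
\[
 |a\T(B-I)v|\le\eps_n\|v\|\qquad
 \text{for }v\in\{y^t,\ y^t-y^0,\ y^t-x^{t,S}\}.
\]
\end{lemma}
\begin{proof}
For every $v$ we have
$a\T(B-I)v=(a\T Ba-1)\,a\T v+\|w\|\ip\xi{\bar v}/m$.
The first term and $\|w\|$ are controlled by \eqref{eq:rip}. Define the
three vectors from the protected run. Then $\bar v$ is $\cG$-measurable,
so $|\ip\xi{\bar v}|\le3\sqrt{\log n}\,\|\bar v\|$ except with probability
$O(n^{-4})$. Take a union bound over $t$ and $S$.
\end{proof}

The first steps nearly follow the order of the initial weights.

\begin{lemma}[Early steps]\label{lem:early}
W.h.p.\ the following holds for all $\theta>0$ and integers $T\le n/2$.
If at most $T$ indices have $y^0_j\le-\theta$, then $\MIN$ deletes every
index $i$ with
\[
 y^0_i<-\theta-C\bigl(\eps_n\sqrt T+T/n\bigr)\|y^0\|_\infty .
\]
\end{lemma}
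\begin{proof}
Let $t\le T$. The point $y^t$ is the $B$-orthogonal projection of $y^0$
onto the affine hull of $\Delta_{J_t}$. Comparison with the Euclidean
projection gives $\|y^t-y^0\|\le\kappa\sqrt{2t}\,\|y^0\|_\infty$.
For pairs in $J_t$, stationarity gives $a\T B(y^t-y^0)=0$. By
Lemma~\ref{lem:pairs}, the coordinates of $y^t-y^0$ on $J_t$ differ from
one another by at most $\sqrt2\eps_n\|y^t-y^0\|$. Their mean has modulus at
most $2t\|y^0\|_\infty/n$. Hence each has modulus at most
$\eta:=\frac C2(\eps_n\sqrt T+T/n)\|y^0\|_\infty$.

As long as $i\in J_t$, we have $y_i^t<-\theta-\eta$. Thus $\MIN$ has not
stopped, and the index $h$ that it deletes has $y^0_h<-\theta$. Fewer than
$T$ such indices are different from $i$.
\end{proof}

We next examine an unsafe step. Suppose that the affine minimizer $y$ on
$J$ has smallest coordinate $y_i=-L<0$, while the minimizer $x$ over
$\Delta_J$ has $x_i>0$. Restrict all vectors to $J$, and put $N=|J|$ and
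$u=x-y$. The optimality conditions give $B_Ju=r+\nu\ee$, with $r\ge0$ and
$r_jx_j=0$. Let $\mu$ be the mean of $r$, let $\lambda=L+\mu$, and let
$\omega$ be $(B_J-I)u$ with its mean subtracted.

\begin{lemma}\label{lem:unsafe}
Every unsafe step satisfies
\begin{equation}\label{eq:unsafe}
 -\omega_i>\lambda,\qquad
 u\T B_Ju\le L\|r\|_1\le N\lambda^2/4,\qquad
 -\mu-|\omega_j|\le u_j\le L+|\omega_j|\quad(j\in J).
\end{equation}
W.h.p., every unsafe step made by $\MIN$ also satisfies
\begin{equation}\label{eq:unsafe2}
 \lambda\le C\bigl(\eps_n\|u\|+\|B_J-I\|\,\mu\bigr).
\end{equation}
In particular, w.h.p.\ all its steps with $N\le cm/\log n$ are safe.
\end{lemma}
\begin{proof}
Centering $B_Ju=r+\nu\ee$ gives $u+\omega=r-\mu\ee$. Since $r_i=0$ and
$u_i>L$, we get $-\omega_i>\lambda$. Next,
$u\T B_Ju=-r\T y\le L\|r\|_1=NL\mu\le N\lambda^2/4$.
The lower bound on $u_j$ follows from $r_j\ge0$. For the upper bound,
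either $x_j=0$ and $u_j\le L$, or $r_j=0$ and $u_j\le|\omega_j|$.

Now let $J=J_t$. For $j\in J\setminus\{i\}$ put $x^\circ=x^{t,\{i,j\}}$.
Its residual $r^\circ\ge0$ vanishes at $i$ and $j$. At every other index,
complementarity gives $(r_l-r^\circ_l)(x_l-x_l^\circ)\le0$. Hence
\[
 (x-x^\circ)\T B_J(x-x^\circ)=(r-r^\circ)\T(x-x^\circ)
 \le r_j(x_j-x_j^\circ),
\]
and so $\|x-x^\circ\|\le\kappa r_j$. Write $u=(x^\circ-y)+(x-x^\circ)$ and
apply Lemma~\ref{lem:pairs} to the first term:
\[
 |\omega_i-\omega_j|/\sqrt2=|a\T(B_J-I)u|
 \le\eps_n(\|u\|+\kappa r_j)+\kappa\|B_J-I\|r_j .
\]
Average over $j\in J$. Since $\omega$ has mean zero,
$\lambda<|\omega_i|$, and $\eps_n\mu=o(\lambda)$, this proves
\eqref{eq:unsafe2}. By \eqref{eq:rip} and \eqref{eq:unsafe}, its right side
is at most $C\lambda\sqrt{N\log n/m}$, which gives the last assertion.
\end{proof}

\section{The optimum for a distant query}\label{sec:optimum}
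In Sections~\ref{sec:optimum}--\ref{sec:return} we assume
\eqref{eq:regime} and put
\[
 \gamma_1=\min(\gamma,1),\quad \tau=\sqrt{2\gamma_1\log n},\quad
 b=\sqrt{\frac\alpha{1-\alpha}},\quad \sigma=\frac R{\sqrt m},\quad
 g=\frac{V\T p}R .
\]
The vector $g$ is standard Gaussian, and $1+b^{-2}=1/\alpha$.

We shall see that the optimum uses essentially the indices with
$g_i>\tau$, and that the initial weights are proportional to
$g_i+b\zeta_i$ with independent Gaussian $\zeta_i$. The expected number of
optimal indices with a negative initial weight is thus about
$n^{1-\gamma_1/\alpha}$. This explains the threshold. The work lies in
showing that the later steps are no more dangerous than the first ones.

Let $x^{(i)}$ be the minimizer on the facet $x_i=0$. It is independent of
$v_i$. Put
\begin{equation}\label{eq:violation}
 \psi_i=-\nabla F(x^{(i)})\T(e_i-x^{(i)})
 =\ip{p-Vx^{(i)}}{v_i-Vx^{(i)}}/m .
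\end{equation}
The optimality conditions show that $x_i^*>0$ exactly when $\psi_i>0$.

\begin{lemma}\label{lem:optimum}
The following statements hold w.h.p.
\begin{enumerate}
\item[(a)] Every $x\in\Delta_P$ with
$\|Vx-p\|^2\le R^2-(2-o(1))R\tau$ has $g\T x=(1+o(1))\tau$ and
$\|Vx\|^2=o(R\tau)$. The points $x^*$ and $x^{(i)}$ satisfy this
hypothesis.
\item[(b)] $\psi_i=(R/m)(g_i-\tau+o(\tau))$ for every $i$.
\item[(c)] If $\gamma<1$, then $\psi_i/(4\kappa)\le x_i^*\le\kappa\psi_i$
on $\supp x^*$. Moreover $|\supp x^*|=n^{1-\gamma+o(1)}$, and both
$\|x^*\|_\infty$ and $\|x^*\|^2$ equal $n^{\gamma-1+o(1)}$.
\end{enumerate}
\end{lemma}
\begin{proof}
We have $\|Vx-p\|^2=R^2-2R\,g\T x+\|Vx\|^2$. Fix $0<\eps<1$. There are
$n^{1-\gamma_1(1-\eps)^2+o(1)}$ indices $j\ne i$ with
$g_j\ge(1-\eps)\tau$. By \eqref{eq:kappa}, the uniform distribution on
them has $\|Vx\|^2=o(R)$. As $\eps$ is arbitrary, $x^{(i)}$ and $x^*$
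satisfy the hypothesis of (a).

Since $\max_j g_j=O(\tau)$, that hypothesis implies $\|Vx\|^2=O(R\tau)$ and
hence $\|x\|^2=O(R\tau/n)$. Also
\[
 g\T x\le(1+\eps)\tau+\bigl\|(g-(1+\eps)\tau\ee)_+\bigr\|\,\|x\|.
\]
If $\gamma\ge1$, the positive part vanishes. If $\gamma<1$, its squared
norm is at most $n^{1-\gamma(1+\eps)^2+o(1)}$, so the last term is $o(1)$.
Thus $g\T x\le(1+o(1))\tau$. Together with the hypothesis this proves (a).

For $x=x^{(i)}$ we have
$m\psi_i=R(g_i-g\T x)+\|Vx\|^2-\ip{v_i}{Vx}$. Independence gives
$|\ip{v_i}{Vx}|\le2\sqrt{\log n}\,\|Vx\|=o(R\tau)$, and (b) follows.

Suppose $\gamma<1$ and $\psi_i>0$, and keep $x=x^{(i)}$. Optimality on the
facet gives $\nabla F(x)\T(x^*-x)\ge-\psi_ix_i^*$. Since also
$\nabla F(x^*)\T(x^*-x)\le0$,
\[
 \kappa^{-1}(x_i^*)^2\le(x^*-x)\T B(x^*-x)\le\psi_ix_i^*,\qquad
 F(x)-F(x^*)\le\psi_ix_i^* .
\]
By (b), $\psi_i=o(1)$. The feasible step $\frac{\psi_i}{2\kappa}(e_i-x)$
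lowers $F(x)$ by at least $\psi_i^2/(4\kappa)$. This proves both bounds on
$x_i^*$. Now (b) gives $\|x^*\|_\infty\le n^{\gamma-1+o(1)}$ and
$|\supp x^*|\le n^{1-\gamma+o(1)}$. The inequalities
$1/|\supp x^*|\le\|x^*\|^2\le\|x^*\|_\infty$ complete (c).
\end{proof}

\begin{lemma}\label{lem:initial}
On an enlarged probability space there is $\zeta\sim N(0,I_n)$, independent
of $g$, such that $y_i^0=(R/m)(g_i+b\zeta_i+o(\tau))$ for every $i$.
\end{lemma}
\begin{proof}
Let the columns of $H$ be an orthonormal basis of $\ee^\perp$. The Gaussian
matrix $W=VH$ is independent of $V\ee$. With $W^+=(W\T W)^{-1}W\T$,
\begin{equation}\label{eq:initial}
 y^0=\ee/n+HW^+(p-V\ee/n).
\end{equation}
Given $W$, the vector $HW^+V\ee/n$ is Gaussian, with coordinate variances
at most $\kappa/(mn)$ under \eqref{eq:kappa}. Hence it and $\ee/n$ have
coordinates $o(R\tau/m)$.

Rotate $\RR^m$ so that $p=Re_1$. The first row of $W$ is then $h\T$, where
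$h=H\T g$. The other rows form a Gaussian matrix $U$ independent of $g$.
Block inversion in an orthonormal basis beginning with $h/\|h\|$ gives
\[
 W^+p=R\,(U\T U+hh\T)^{-1}h=R\,\frac{h-\|h\|z}{\chi^2+\|h\|^2}.
\]
Here $z\in h^\perp$ and $\chi^2$ are the coefficient vector and residual
sum of squares for the regression of the first column of $U$, in that
basis, on the other $n-2$. We have $\|h\|^2=(1+o(1))n$ and
$\|Hh-g\|_\infty=o(1)$. By (G2), $\chi^2=(1+o(1))(m-n)$, and, given $g$,
the vector $-Hz$ is $(1+o(1))(m-n)^{-1/2}$ times a standard Gaussian vector
of $\{\ee,g\}^\perp$. Complete that vector to $\zeta$ by two independent
Gaussian components. This changes its coordinates by $o(1)$.
\end{proof}

\section{The linear threshold}\label{sec:threshold}
\subsection{The norm of the weights along the run}
By \eqref{eq:decouple}, the noise in a contrast is governed by $\|y^t\|$.
At time zero this norm is asymptotic to $b\sigma$. We show that this value
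is not exceeded on large faces.

\begin{proposition}\label{prop:norm}
Fix $0<\delta<\gamma_1$ and $\eps>0$. W.h.p., $\|y^t\|\le(b+\eps)\sigma$
for every $t$ with $n-t\ge n^{1-\delta}$.
\end{proposition}
\begin{proof}
First replace the query by $p\sim N(0,\sigma^2I_m)$, independent of $V$.
Fix $t$, and put $N=n-t$ and $X=\sigma^2+\|y^t\|^2$.

Fix a pair $S=\{i,j\}$ and adjoin $\Pi p$ to $\cG$. The points $\bar y^s$
of the protected run remain $\cG$-measurable, and
$\ip{\hat w}p\sim N(0,\sigma^2)$ is independent of $(\cG,\xi)$. Let $d_s$
be the contrast $a\T y^s$ in that run. By \eqref{eq:decouple}, given $\cG$,
the sequence $(d_s)$ is centered Gaussian, and
\[
 \EE[d_t^2\mid\cG]=X_S/\|w\|^2,\qquad X_S:=\sigma^2+\|\bar y^t\|^2 .
\]
The two protected weights are $\bar y_i^s\pm d_s/\sqrt2$. Therefore
$S\subseteq J_t$ holds exactly when
\[
 |d_s|/\sqrt2<\bar y^s_i-\min_l\bar y^s_l\qquad\text{for all }s<t,
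\]
where $l$ ranges over the unprotected indices present in the protected run
at time $s$. Given $\cG$, this event is symmetric and convex. On it,
$X=X_S+d_t^2$. Thus (G3) gives, for every $z$,
\begin{equation}\label{eq:sidak}
 \EE\Bigl[\frac{\|w\|^2d_t^2}{X_S};\ S\subseteq J_t,\ X_S>z\Bigr]
 \le\Pr(S\subseteq J_t,\ X_S>z)\le\Pr(S\subseteq J_t,\ X>z).
\end{equation}

Sum over all pairs. The right side becomes $\binom N2\Pr(X>z)$. For the
left side, use
\[
 \sum_{\{i,j\}\subseteq J_t}\frac{(y_i^t-y_j^t)^2}2
 =\frac N2\bigl(X-\sigma^2-1/N\bigr).
\]
Outside an event of probability $n^{-3}$, every pair has
$\|w\|^2\ge(1-\eps_n)m$ and $d_t^2\le\eps_n^2X_S$. Then
$X>(1+\eps_n^2)z$ forces $X_S>z$ for all $S\subseteq J_t$.
Fix $\alpha'\in(\alpha,1)$ and put $z_0=(\sigma^2+1/N)/(1-\alpha')$.
When $X>z_0$, we have $(X-\sigma^2-1/N)/X\ge\alpha'$. So for $z\ge z_0$
the summed inequality yields
\[
 \Pr\bigl(X>(1+\eps_n^2)z\bigr)
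 \le\frac{n}{(1-\eps_n)m\alpha'}\,\Pr(X>z)+n^{-3}.
\]
The coefficient on the right is eventually at most a constant below one.
Iterating $C\log n$ times gives $\Pr(X>(1+o(1))z_0)=O(n^{-3})$. Since
$1/N=o(\sigma^2)$, a choice of $\alpha'$ close to $\alpha$ and a union
bound over $t$ prove the assertion for the Gaussian query, with failure
probability $O(n^{-2})$.

It remains to return to a query of norm exactly $R$. The law of the run
depends on a deterministic query only through its norm. The Gaussian query
satisfies $\bigl|\|p\|/R-1\bigr|\le1/m$ with probability at least
$c/\sqrt m$. Hence some norm $R'$ in this window has failure probability
$O(n^{-3/2})$. Multiplying $V$ and $p$ by $q=R/R'$ does not change the run.
So the same bound holds for a query of norm $R$ and entries of variance
$q^2$. The density of the standard law of $V$ with respect to that law has
second moment
\[
 \bigl(q^2/\sqrt{2q^2-1}\bigr)^{mn}=\exp\bigl(O(mn(q-1)^2)\bigr)=O(1).
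\]
The Cauchy--Schwarz inequality finishes the proof.
\end{proof}

\subsection{Losses on large faces}
A deleted weight is below the average of any group of surviving weights.
We count these groups, which gives the sharp exponent without locating the
deletion level.

\begin{proposition}\label{prop:loss}
For every $\eta>0$ there is $\delta>0$ such that, w.h.p., at most
$n^{1-\gamma_1/\alpha+\eta}$ indices of $\supp x^*$ are deleted from faces
with more than $n^{1-\delta}$ elements.
\end{proposition}
\begin{proof}
Fix a small $\eps>0$, an integer $s\ge1/\eps$, and
$0<\delta<\min(\gamma_1\eps^2,\eps/s)$. For an index $i$ and an
$s$-element set $T\not\ni i$, consider the contrast
\[
 a=(e_i-\ee_T/s)/\sqrt{1+1/s}\qquad\text{on }S=T\cup\{i\}.
\]
Let $\Theta$ be the $\cG$-measurable set of those points $\bar y^t$ of the
protected run whose norm is at most $(b+\eps)\sigma$.

We first bound its Gaussian width. Put $\phi_t=2F(y^t)$ in the protected
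run. The faces are nested and the residuals $Vy^t-p$ are orthogonal to
$w$. Hence, for $t<t'$,
\[
 \phi_{t'}-\phi_t=\|V(y^{t'}-y^t)\|^2/m
 =\|\Pi V(\bar y^{t'}-\bar y^t)\|^2/m .
\]
Under \eqref{eq:kappa}, this lies between $\kappa^{-1}$ and $\kappa$ times
$\|\bar y^{t'}-\bar y^t\|^2$. The values $\phi_t$ belonging to $\Theta$
therefore lie in an interval of length $O(\sigma^2)$. The
Sudakov--Fernique comparison with Brownian motion at the times
$\kappa\phi_t$ shows that $\Theta$ has Gaussian width at most $C\sigma$.

Let $\mathcal H_{i,T}$ be the event that this width bound holds and that
\[
 a\T g\ge(1-3\eps)\tau,\qquad
 \ip\xi v\ge(1-4\eps)\tau\sigma\quad\text{for some }v\in\Theta .
\]
The width bound and the standard normal variable $a\T g=\ip wp/R$ are
$\cG$-measurable. Gaussian concentration for the maximum over $\Theta$
gives
\begin{equation}\label{eq:tail}
 \Pr(\mathcal H_{i,T})\le
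 \exp\Bigl(-\frac{(1-3\eps)^2\tau^2}2
 -\frac{((1-4\eps)\tau-C)^2}{2(b+\eps)^2}\Bigr)
 \le n^{-\gamma_1/\alpha+O(\eps)}.
\end{equation}

Now work on the events of \eqref{eq:kappa}, \eqref{eq:rip},
Lemma~\ref{lem:optimum} and Proposition~\ref{prop:norm}. We may also assume
that at most $n^{1-\gamma_1\eps^2}$ indices have $g_j>\eps\tau$.
Suppose that $i\in\supp x^*$ is deleted from $J_t$, with
$|J_t|>n^{1-\delta}$. Then $g_i\ge(1-\eps)\tau$, and at least
$n^{1-\delta}/2$ indices of $J_t$ have $g_j\le\eps\tau$. Let $T$ be any
$s$ of them. Then $a\T g\ge(1-3\eps)\tau$ and $\bar y^t\in\Theta$. Since
$y_i^t$ is smallest, $a\T y^t\le0$. By \eqref{eq:decouple} and
\eqref{eq:rip},
\[
 \ip\xi{\bar y^t}\ge R\,a\T g/\|w\|\ge(1-4\eps)\tau\sigma .
\]
Each lost index thus causes at least $c_sn^{(1-\delta)s}$ of the events
$\mathcal H_{i,T}$, where $c_s>0$ depends only on $s$. By \eqref{eq:tail}
and Markov's inequality, the number of lost indices is w.h.p.\ at most
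$n^{1+\delta s-\gamma_1/\alpha+O(\eps)}$. Take $\eps$ small.
\end{proof}

\subsection{Exactness and the size of the error}
\begin{proof}[Proof of Theorem~\ref{th:main}]
Take $\delta$ from Proposition~\ref{prop:loss}. Let $J$ be the first face
of the run with at most $n^{1-\delta}$ elements, or the terminal face if
$\MIN$ stops earlier. By Lemma~\ref{lem:unsafe}, all later steps are safe.
Hence $\hat x$ minimizes $F$ over $\Delta_J$. The set
$D=\supp x^*\setminus J$ has at most $n^{1-\gamma_1/\alpha+\eta}$ elements.

If $\gamma>\alpha$, then $\gamma_1>\alpha$. For small $\eta$ the set $D$ is
empty, and $\hat x=x^*$.

Suppose $\gamma\le\alpha$. For small $\eta$, Lemma~\ref{lem:optimum}(c)
gives $|D|\le|\supp x^*|/2$. Form $x'\in\Delta_J$ by spreading the mass of
$x^*$ on $D$ uniformly over the rest of its support. Then
$\|x'-x^*\|^2\le2|D|\,\|x^*\|_\infty^2$ and
$\nabla F(x^*)\T(x'-x^*)=0$. Since $\eta$ is arbitrary,
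\begin{equation}\label{eq:gap}
 \frac{\|\hat x-x^*\|^2}{2\kappa}\le F(\hat x)-F(x^*)\le F(x')-F(x^*)
 \le n^{2\gamma-1-\gamma/\alpha+o(1)} .
\end{equation}

For the lower bound, let $\gamma<\alpha$ and fix a small $\eps>0$. In the
notation of Lemma~\ref{lem:initial}, put
\[
 I=\{i:(1+\eps)\tau\le g_i\le(1+2\eps)\tau,\quad
 b\zeta_i\le-(1+5\eps)\tau\}.
\]
Its size is binomial, and is $n^{1-\gamma/\alpha-O(\eps)}$ w.h.p. Every
$i\in I$ has $y_i^0\le-(3\eps-o(1))\tau R/m$. On the other hand,
$\|y^0\|_\infty=O(\tau R/m)$, and for some $\delta'>0$ at most
$n^{1-\delta'}$ indices have $y_j^0\le-\eps\tau R/m$. By
Lemma~\ref{lem:early}, $\MIN$ deletes all of $I$. By
Lemma~\ref{lem:optimum}, $x_i^*\ge n^{\gamma-1-o(1)}$ on $I$. Hence
\[
 \|\hat x-x^*\|^2\ge n^{2\gamma-1-\gamma/\alpha-O(\eps)}.
\]
Combine this with \eqref{eq:gap} and divide by
$\|x^*\|^2=n^{\gamma-1+o(1)}$.
\end{proof}

\section{Termination of the return rule}\label{sec:return}
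The return rule can cycle with four coordinates
\cite[Appendix~B]{kosachev}. In our model it repairs the errors of $\MIN$
with few additional solves.

\begin{theorem}\label{th:return}
Assume \eqref{eq:regime}. W.h.p.\ the return rule stops at $x^*$ within
$n+o(n)$ affine solves. It makes no insertion if $\gamma>\alpha$, and at
most $n^{1-\gamma+o(1)}$ insertions if $\gamma\le\alpha$.
\end{theorem}

Deletions increase $F$. We need to know that those following an insertion
do not cancel its gain.

\begin{lemma}\label{lem:approx}
There is an absolute $c>0$ with the following property. Suppose
$\rho:=\|B_J-I\|\le c/\log(2|J|)$. Let $z^0,\ldots,z^T$ be the affine
minimizers along any sequence of deletions of nonpositive coordinates,
starting from $J$. Then
\[
 F(z^T)-F(z^0)\le2\bigl(F(x)-F(z^0)\bigr)\qquad(x\in\Delta_J).
\]
\end{lemma}
\begin{proof}
Suppose step $t$ deletes $h$ from the face $K$. Put
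\[
 d_t=z^{t+1}-z^t,\qquad
 f_t=|z^t_h|\,\frac{e_h-\ee_K/|K|}{1-1/|K|}.
\]
Among the vectors supported on $K$ with sum zero and with coordinate $h$
equal to $|z_h^t|$, the vector $d_t$ has least $B$-norm and $f_t$ has least
Euclidean norm. So $d_t\T Bd_t=(1+O(\rho))\|f_t\|^2$. The $f_t$ are
orthogonal, the $d_t$ are $B$-orthogonal, and $f_t\T Bd_s=0$ for $s<t$.
Since $x_h\ge0$ and $\sum_{j\in K}x_j\le1$, we have
$\ip{f_t}{x-z^t}\ge\|f_t\|^2$. With $Z^2=\sum_t\|f_t\|^2$, summation gives
\[
 Z^2\le Z\,\|x-z^0\|+\sum_{s<t}f_t\T(B-I)d_s .
\]
Split the pairs $s<t$ according to the highest binary digit in which they
differ. Each of the $O(\log(2|J|))$ classes is a union of rectangles with
disjoint row sets and disjoint column sets. By orthogonality and the
Cauchy--Schwarz inequality, each class contributes $O(\rho Z^2)$. Thus
$Z\le(1+O(c))\|x-z^0\|$. Finally, $2(F(z^T)-F(z^0))=(1+O(\rho))Z^2$ and
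$2(F(x)-F(z^0))=(1+O(\rho))\|x-z^0\|^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:return}]
The first residual test takes place at $\hat x$. By Theorem~\ref{th:main}
we may assume $\gamma\le\alpha$.

We first bound the terminal face $J$ of $\MIN$. By \eqref{eq:gap},
Lemma~\ref{lem:optimum}(a) applies to every feasible point with objective
at most $F(\hat x)$. In particular such points have norm $o(1)$. For
$i,j\in J$, stationarity and Lemma~\ref{lem:pairs} give
\[
 (R/m)(g_i-g_j)=(B\hat x)_i-(B\hat x)_j\le\hat x_i+\sqrt2\eps_n\|\hat x\|.
\]
Averaging over $i$ with the weights $\hat x_i$ yields
$g\T\hat x-g_j\le o(\tau)$. Hence $g_j\ge(1-o(1))\tau$ on $J$, and
$|J|\le n^{1-\gamma+o(1)}$. By \eqref{eq:rip}, during the first
$n^{1-\gamma/2}$ insertions every working set $K$ has
$\|B_K-I\|\le n^{-\gamma/5}$.

Consider such an insertion, made at a feasible affine minimizer $x$ with
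$F(x)\le F(\hat x)$. Let $i$ be inserted with residual $-\psi<0$. We have
$\psi\le1$, since otherwise a step toward $e_i$ would lower $F$ by a
constant, contradicting \eqref{eq:gap}. The feasible point
$x'=x+\psi(e_i-x)$ has $F(x')=F(x)-(\tfrac12+o(1))\psi^2$. For every $v$
with sum zero supported on the enlarged face,
\[
 F(x+v)-F(x)=-\psi v_i+\tfrac12v\T Bv\ge-(\tfrac12+o(1))\psi^2,
\]
where $v_i$ here denotes the $i$th coordinate of $v$. So the new affine
minimizer $z^0$ has $F(x')-F(z^0)=o(\psi^2)$. By Lemma~\ref{lem:approx},
the next residual test occurs at a point with objective at most
$F(x)-\psi^2/4$.

Put $k=|\supp x^*|$. Since $-\psi$ is the smallest residual at $x$,
\[
 F(x)-F(x^*)\le\psi\sqrt k\,\|x^*-x\|-\frac{\|x^*-x\|^2}{2\kappa}
 \le\frac{\kappa k\psi^2}2 .
\]
Hence each insertion, with its deletions, multiplies the optimality gap by
at most $1-1/(2\kappa k)$.

Given the other vertices, $\psi_i$ in \eqref{eq:violation} is Gaussian with
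standard deviation $\|p-Vx^{(i)}\|/m$. W.h.p.\ all these deviations are at
least $1/m$. A union bound shows that w.h.p.\ $|\psi_i|\ge n^{-3}$ for all
$i$. By Lemma~\ref{lem:optimum}(c), the positive coordinates of $x^*$ are
at least $cn^{-3}$. A feasible affine minimizer other than $x^*$ omits one
of them, so its gap is at least $cn^{-6}$. The rule therefore stops after
$O(k\log n)=n^{1-\gamma+o(1)}$ insertions, within the range assumed above.
The number of solves is at most $n$ plus twice the number of insertions.
\end{proof}

\section{The minimum-norm point}\label{sec:origin}
For $p=0$ the optimum uses most vertices, and exactness has a different
cause: few deletions are needed.

\begin{theorem}\label{th:origin}
Let $p=0$ and $m/(n\log\log n)\to\beta\in(0,\infty)$. If $\beta>2$, then
$\hat x=x^*$ w.h.p. If $\beta<2$, then $\hat x\ne x^*$ w.h.p.
\end{theorem}
\begin{proof}
Put $\Lambda=m/n$. By \eqref{eq:rip}, $\|B-I\|=o(1)$. Thus
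$\|Vx\|^2\ge(1-o(1))\Lambda$ whenever $\ee\T x=1$, and comparison with
$\ee/n$ gives $\|Vy^0\|^2=(1+o(1))\Lambda$. By \eqref{eq:violation},
\begin{equation}\label{eq:zero}
 x_i^*=0\quad\Longleftrightarrow\quad
 \ip{v_i}{Vx^{(i)}}\ge\|Vx^{(i)}\|^2 .
\end{equation}

Let $\beta>2$. Given the other vertices, \eqref{eq:zero} has probability at
most $\exp(-\|Vx^{(i)}\|^2/2)$. By Markov's inequality, $x^*$ has
$k=o(n/\log n)$ zero coordinates. At a first unsafe step, the minimizer on
the current face is $x^*$. In the notation of Lemma~\ref{lem:unsafe}, $r$
has at most $k\le N/2$ nonzero entries, so
$\|r\|\le\sqrt2\|r-\mu\ee\|\le C\|u\|$. Then \eqref{eq:unsafe} gives
$\|u\|^2\le CL\sqrt k\,\|u\|$. The right side of \eqref{eq:unsafe2} is now
$o(\lambda)$, a contradiction.

Let $\beta<2$. By \eqref{eq:initial} and (G2), $ny^0-\ee$ is
$(1+o(1))\Lambda^{-1/2}$ times a standard Gaussian vector of $\ee^\perp$.
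Hence $\|y^0\|_\infty\le\sqrt{\log n}/n$ and, for fixed $\theta>0$,
\begin{equation}\label{eq:count}
 |\{j:ny_j^0\le-\theta\}|=n(\log n)^{-\beta(1+\theta)^2/2+o(1)}.
\end{equation}
Choose a constant $K>0$ with $\beta(1+K)^2>8$. Lemma~\ref{lem:early}, with
$T=\lfloor n/\log^4n\rfloor$, shows that $\MIN$ deletes every index with
$ny_i^0\le-K-1$. It suffices to find such an index in $\supp x^*$.

Fix a set $S$ of $\lceil n^{1/10}\rceil$ indices. Let $y'$ and $x'$ be the
affine and the constrained minimizer on $P\setminus S$. Exchangeability
and Markov's inequality give $\|x_S^*\|_1\le n^{-4/5}$. Moving this mass to
an index of $\supp x^*\setminus S$ shows that, for $i\in S$,
\begin{equation}\label{eq:close}
 \|V(x'-x^{(i)})\|^2\le\|Vx'\|^2-\|Vx^*\|^2
 \le4\kappa m\|x_S^*\|_1^2\le n^{-1/2}.
\end{equation}
Since also $\|y^0_S\|_1\le n^{-4/5}$, the same argument bounds
$\|V(y'-y^0)\|^2$ and $\|V(y'-y^{(i)})\|^2$ by $n^{-1/2}$, where $y^{(i)}$
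is the affine minimizer on $P\setminus\{i\}$.

The vectors $Vy'$ and $V(x'-y')$ are orthogonal, and
$\|Vy'\|^2=(1+o(1))\Lambda$. Since $x'\ge0$, \eqref{eq:count} with a small
$\theta$ gives
\[
 \|V(x'-y')\|\ge c\sqrt m\,\|(y^0)_-\|-n^{-1/4}\ge(\log n)^{-1/2+c'}
\]
for some $c'>0$. Given the vertices outside $S$, the events
\[
 (K+3)\Lambda\le\ip{v_i}{Vy'}\le(K+4)\Lambda,\qquad
 \ip{v_i}{V(x'-y')}\le-(K+4)\Lambda\qquad(i\in S)
\]
are therefore independent and have probability $n^{-o(1)}$. W.h.p.\ one of
them occurs.

Each $v_i$, $i\in S$, is independent of $V(x'-x^{(i)})$ and
$V(y'-y^{(i)})$, so its inner products with them are $o(1)$, uniformly in
$i$. For the index just found, $\ip{v_i}{Vx^{(i)}}\le o(1)$, and
\eqref{eq:zero} gives $x_i^*>0$. Finally put
$\psi=(\|Vy^{(i)}\|^2-\ip{v_i}{Vy^{(i)}})/m\le-(K+2-o(1))/n$.
The vector $y^0-y^{(i)}$ minimizes $-\psi d_i+\frac12d\T Bd$ over
$d\in\ee^\perp$. Hence $y_i^0=(1+o(1))\psi\le-(K+1)/n$, as required.
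\end{proof}

\section{Correctness for every query}\label{sec:universal}
We finally let the query depend on the vertices.

\begin{theorem}\label{th:universal}
Let $m/n^2\to\beta\in(0,\infty)$. If $\beta>1/(2\pi)$, then w.h.p.\ $B$ has
hereditary correctness, and hence full-start correctness and first-step
safety. If $\beta<1/(2\pi)$, then w.h.p.\ it has none of these properties.
\end{theorem}
\begin{proof}
Put $E=B-I$ and $s=(2\pi\beta)^{-1/2}$. By \eqref{eq:rip},
$\|E\|=O(n^{-1/2})$. Given $v_i$, the entries $E_{ij}$, $j\ne i$, are
independent $N(0,\|v_i\|^2/m^2)$. By concentration, in every row the
positive parts sum to $s+o(1)$, and so do the negative parts.

Let $s<1$, and consider an unsafe step for any face and any query.
By \eqref{eq:unsafe}, $\|u\|\le C\sqrt N\lambda$. Hence the mean of $E_Ju$
is $o(\lambda)$, and $\|E\|\,\|\omega\|\le\|E\|^2\|u\|=o(\lambda)$.
The bounds on $u_j$ in \eqref{eq:unsafe} now give
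\[
 \lambda<-\omega_i\le L\sum_j(E_{ij})_-+\mu\sum_j(E_{ij})_+
 +o(\lambda)=(s+o(1))\lambda,
\]
which is impossible.

Let $s>1$ and fix $0<\delta<s-1$. Put $u_1=1+\delta$ and
$u_j=-\operatorname{sign}E_{1j}$ for $j\ne1$. Then
$(Bu)_1=1+\delta-2s+o(1)<-1-\delta$. For $j\ne1$, write
$v_j=h_jv_1/\|v_1\|+v_j'$ with $v_j'\perp v_1$. Given $v_1$, the vector $u$
depends only on the $h_l$ and is independent of the $v_l'$. Therefore
\[
 \sum_{l\ne1,j}E_{jl}u_l=\frac{h_j}m\sum_{l\ne1,j}h_lu_l
 +\frac1m\Bigl\langle v_j',\sum_{l\ne1,j}u_lv_l'\Bigr\rangle
 =O\bigl(\sqrt{\log n/n}\bigr),
\]
and $(Bu)_j=u_j+o(1)$. The mean of $u$ is $o(1)$, and subtracting it changes
the coordinates of $u$ and $Bu$ by $o(1)$. After this centering, index $1$
is the unique maximizer of $u$ and the unique minimizer of $Bu$.

Take $y=e_1-Ku$ with $K$ large, and $p=Vy$. Then $y$ is the affine
minimizer on $P$, and $\MIN$ deletes index $1$ first. But
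$\nabla F(e_1)=KBu$ is smallest at index $1$, so $x^*=e_1$.
\end{proof}

\section*{Scope of the results}
The theorems are asymptotic and concern independent isotropic Gaussian
vertices. The exact conditioning in Lemma~\ref{lem:decouple} uses this
assumption, and no universality for other distributions is claimed.
Whether $\MIN$ is exact at the critical parameter values is not decided,
and the case $m/n\to1$ is not treated. Termination of the return rule is
proved only under \eqref{eq:regime}.

\end{document}
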